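# Block-GMRES can solve two systems with far fewer matrix–vector products than GMRES needs for one

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare block-GMRES with full GMRES for independent Gaussian right-hand sides, in exact arithmetic. Three families of nonnormal matrices show that, with high probability, block size two can reduce the number of matrix–vector products by an unbounded factor. For certain bidiagonal matrices with unit diagonal, $l$ block steps reach a prescribed tolerance while GMRES stagnates for $l^2-1$ steps, even with exact deflation of a prescribed dimension. With the condition number below a large absolute constant, GMRES can still need on the order of $l^{3/2}/\sqrt{\log l}$ steps. For a small fixed relative tolerance $\varepsilon$ and large dimension $n$, two block steps can do what takes GMRES on the order of $\varepsilon^2n$ steps. For polynomially bounded condition numbers, this last gap is optimal up to a logarithm.

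*Keywords:* Linear equations; GMRES; Block methods; Deflation; Lower bounds; Nonnormal matrices

## 1. Introduction

Block-GMRES solves $p$ linear systems using the sum of their Krylov subspaces. Morgan [12] added deflation of eigenvalues to the restarted method and tested it with Gaussian right-hand sides. In his tables, three systems solved together can cost less than three separate solves, but they always cost more than one solve by GMRES-DR [11]. He conjectured that, for unrelated right-hand sides, combining the subspaces pays only when it improves the approximation of the small eigenvalues [12, Point 2].

We ask how large the gain can be. Exact termination suggests a factor of at most $p$. If block-GMRES solves all $p$ systems exactly in $l$ steps, its subspace is invariant and has dimension at most $pl$. Then GMRES [15] solves any one of the systems with at most $pl$ products. We show that this limit disappears as soon as the tolerance is positive.

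Convergence bounds for block methods are given in [14,16]. Arbitrary admissible convergence curves are constructed in [9] for GMRES and in [10] for block-GMRES, with the matrix and right-hand sides chosen together. Such freedom makes large gains easy: the choice $b^{(2)}=A^{-1}b^{(1)}$ solves the first system in one step. Here the matrix is fixed before the right-hand sides are drawn.

For symmetric matrices, random blocks are known to save passes over the matrix [5], and in low-rank approximation all block sizes have essentially the same worst-case bound on products [4]. In the worst case over normal matrices with spectrum in a given set, scalar polynomial methods are optimal among transpose-free methods up to a constant factor [3]. We know of no earlier example in which a second random vector reduces the cost of full GMRES by an unbounded factor.

Section 2 has the notation. Section 3 gives the quadratic gap, and Section 4 gives a gap with bounded condition number. Section 5 treats moderate tolerances and proves an upper bound.

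## 2. Block and non-block GMRES

Throughout, $A$ is real, nonsingular and $n$ by $n$. The matrix $B=[b^{(1)},\ldots,b^{(p)}]$ has independent Normal$(0,1)$ entries. Initial guesses are zero, arithmetic is exact, and unmarked norms are 2-norms. Let $\mathcal K_l(A,B)$ be spanned by the columns of $B,AB,\ldots,A^{l-1}B$. Define

$$\rho_N(b)=\min_{\deg f\le N,\ f(0)=1}\|f(A)b\|,\qquad \beta_l=\max_\nu\ \min_{x\in\mathcal K_l(A,B)}\|b^{(\nu)}-Ax\|.$$

Thus $\rho_N$ is the residual norm of full GMRES after $N$ products, and $\beta_l$ is the largest block-GMRES residual norm after $pl$ products.

An upper bound on $\beta_l$ applies to the first cycle of Morgan's block-GMRES-DR with subspace dimension $pl$. A lower bound on $\rho_N$ applies to every method with iterates in $\mathcal K_N(A,b)$, including GMRES-DR, QMR and Bi-CGSTAB. It therefore also bounds the cost of solving one system by such a method and reusing the information for the others.

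We use the following fact twice. Let $Z$ be the direct sum of $M$ cyclic shifts of order $J$, and let $b$ be Gaussian. The discrete Fourier transform gives, for all polynomials $f$,

$$\|f(Z)b\|^2=\sum_{\zeta^J=1}|f(\zeta)|^2\xi_\zeta, \tag{1}$$

where $\xi_\zeta$ is distributed as $\chi^2_M$ for real $\zeta$ and as $\chi^2_{2M}/2$ otherwise.

## 3. A bidiagonal example

*Point 1:* The gain from combining subspaces can be quadratic, and it need not come from approximating any eigenvector.

Like the example with which Toh [17] separated GMRES from ideal GMRES, our matrix is bidiagonal with a widely varying superdiagonal. One group of diagonal blocks allows progress only at every $l$th step. A second group imposes $p(l-1)$ linear conditions on the residual polynomial. The block method meets them all with its low-degree coefficients. GMRES has only $l-1$ such coefficients, and each further condition costs it $l$ steps.

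**Theorem 1.** *Let $p,l\ge2$, $k\ge1$, $\tau>0$ and $0<\delta<1$. Put*

$$N=(p-1)l(l-1)+l-1.$$

*There is an upper bidiagonal matrix $A$, with unit diagonal and nonzero superdiagonal, for which the following hold with probability at least $1-\delta$. Here $\mathcal Z$ is any invariant subspace of dimension at most $k$.*

1. *$\beta_l\le\tau$.*
2. *For each column $b$ of $B$ and each $x\in\mathcal K_N(A,b)+\mathcal Z$, we have $\|b-Ax\|\ge(1-\delta)\|b\|$.*
3. *For unit vectors $z\in\mathcal Z$ and $x\in\mathcal K_l(A,B)$, we have $|z^Tx|\le\delta$.*

**Proof.** Given positive $d_0,\ldots,d_N$, consider the shift of order $N+1$ with superdiagonal entries $d_i/d_{i+1}$. Its $j$th power sends a vector $v$ to the vector with entries $(d_i/d_{i+j})v_{i+j}$, taken as zero when $i+j>N$. Call row $0$ the leading row. For $h\ge1$ we use two types of shift.

- Type I: $d_i=h$ if $l$ divides $i$, and $d_i=1$ otherwise.
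- Type II: $d_0=h$, $d_1=\cdots=d_{l-1}=1/h$, and $d_i=1$ for $i\ge l$.

Let $W$ be the direct sum of a zero matrix of order $n_0>k$, then $p(N+1)$ shifts of type I, then $p(l-1)$ shifts of type II. Start with

$$A=I-\eta W,\qquad \eta=h^{-1/(2N)},\qquad \mathcal Z=\text{Span}\{e_1,\ldots,e_k\}.$$

We fix $B$ outside a null set and let $h\to\infty$. Implied constants may depend on $B$ but not on $h$.

*The block method.* Let the $p(l-1)$ by $p$ matrix $\Gamma_j$ collect row $j$ of $B$ from each type II block. The square Gaussian matrix $[\Gamma_1,\ldots,\Gamma_{l-1}]$ is nonsingular. So there are $p$ by $p$ matrices $C_j$, independent of $h$, with $\sum_{j=1}^{l-1}\Gamma_jC_j=\Gamma_l$. Put

$$E=W^lB-h^{-1}\sum_{j=1}^{l-1}W^jBC_j .$$

The leading type II rows of $E$ are $h\Gamma_l-h\sum_j\Gamma_jC_j=0$. In all other rows, the entries of $W^l$ are at most $1$ and those of $W^j$ are at most $h$. Hence $E=O(1)$.

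Since $\eta W=I-A$, we have $\eta^lE=BS-AX$, where the columns of $X$ lie in $\mathcal K_l(A,B)$ and

$$S=I-h^{-1}\sum_j\eta^{l-j}C_j\to I.$$

Therefore $\beta_l\le\eta^l\|ES^{-1}\|\to0$.

*One right-hand side.* The minimum residual over $\mathcal K_N(A,b)+\mathcal Z$ has the form

$$r=\sum_{j=0}^Nc_jW^jb+z,\qquad z\in\mathcal Z,\qquad \sum_{j=0}^Nc_j\eta^{-j}=1,$$

and $\|r\|\le\|b\|$. The leading type I rows of $r$ are a fixed Gaussian matrix of full column rank times a vector. That vector has entries $c_j$ for $l\mid j$ and $hc_j$ for $l\nmid j$. So all $c_j$ are $O(1)$, and $c_j=O(1/h)$ when $l\nmid j$.

Let $g_j$ be the column of $\Gamma_j$ belonging to $b$. The leading type II rows give

$$c_0g_0+h^2\sum_{j=1}^{l-1}c_jg_j+h\sum_{j=l}^Nc_jg_j=O(1).$$

Dividing by $h$ and using the bounds just found,

$$\sum_{j=1}^{l-1}(hc_j)g_j+\sum_{i=1}^{(p-1)(l-1)}c_{il}\,g_{il}=O(1/h).$$

These are $p(l-1)$ independent Gaussian vectors of length $p(l-1)$, so they form a basis. It follows that $c_j=O(1/h)$ for every $j\ge1$, and so $c_0=1+O(h^{-1/2})$. In coordinates $k+1,\ldots,n_0$, the residual equals $c_0b$. For large $n_0$, these coordinates carry an arbitrarily large fraction of $\|b\|$ with probability close to one.

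*Angles.* Let $P_0$ project onto the range of the first $n_0$ rows of $B$. The first $n_0$ coordinates of any $x\in\mathcal K_l(A,B)$ lie in that range. Also $\mathbb E\sum_{i\le k}\|P_0e_i\|^2=kp/n_0$ for $n_0\ge p$. Choosing first $n_0$ and then $h$ large, all three claims hold strictly with probability greater than $1-\delta$.

*Joining the blocks.* Replace the zero superdiagonal entries of $A$ by a small nonzero number. Before this change, the vectors $A^jb^{(\nu)}$ with $0\le j\le N$, together with $e_1,\ldots,e_k$, are almost surely independent, as the leading type I rows show. So the residuals and angles vary continuously, and the probability stays above $1-\delta$. The new matrix is similar to a single Jordan block. All its invariant subspaces of dimension at most $k$ therefore lie in $\text{Span}\{e_1,\ldots,e_k\}$. □

**Example 1.** Take $p=2$ and $l=100$. Block-GMRES reaches the tolerance for both systems with 200 products. Full GMRES has made almost no progress on either after 9999.

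The only eigenvalue of $A$ is $1$, and its only eigenvector is nearly orthogonal to the combined subspace. So the explanation conjectured in [12] does not extend to all matrices. The example says nothing against it for nearly normal matrices.

## 4. An example with bounded condition number

The matrices of Theorem 1 are very ill conditioned. We now spread each large weight over many steps.

*Point 2:* The gain is still unbounded when the condition number is bounded.

We need a standard estimate for block diagonally dominant systems.

**Lemma 2.** *Suppose $\sum_jH_{kj}v_j=y_k$ on a finite index set, and $\|H_{kk}v\|\ge\sigma\|v\|$ for all $k$ and $v$, with $\sigma>0$. If positive weights satisfy $\sum_{j\ne k}(\alpha_k/\alpha_j)\|H_{kj}\|\le\sigma/2$ for each $k$, then*

$$\max_k\alpha_k\|v_k\|\le\frac2\sigma\max_k\alpha_k\|y_k\|.$$

**Proof.** Apply the triangle inequality to the equation for which $\alpha_k\|v_k\|$ is largest. □

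**Theorem 3.** *There is an absolute constant $\kappa_0$ with the following property. For each $a>0$ there are $c>0$ and a sequence of pairs $(A,l)$, with $l\to\infty$ and $n\le l^2$, such that $A$ has condition number at most $\kappa_0$ and all its eigenvalues have modulus one. For $p=2$, with probability tending to one,*

$$\beta_l\le n^{-a},\qquad \rho_N(b^{(\nu)})\ge\tfrac12\|b^{(\nu)}\|\quad\text{for }\nu=1,2\text{ and all }N\le\frac{c\,l^{3/2}}{\sqrt{\log l}}.$$

The proof takes up the rest of this section. It gives $\kappa_0=4\cdot10^{18}$, which we have not tried to reduce.

### 4.1. The matrix

Let $s$ be a large integer, and set

$$\gamma=1000,\quad t=\gamma^3,\quad \varepsilon=s^{-6a-7},\quad w=\lceil s\log(1/\varepsilon)\rceil,\quad \omega=2w+1,\quad l=(4s+1)\omega .$$

Then $l$ has order $s^2\log s$. So $l\le s^3$ for large $s$, and it suffices to treat $N=sl$.

Write $|k|_m$ for the distance from the integer $k$ to the multiples of $m$. The function $\psi(k)=\min(|k|_l,w)$ is subadditive and is at least $|k|_\omega$. Let $\phi_0(k)$ be the distance from $k$ to the nearest multiple of $\omega$ that is not a multiple of $l$. Put

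$$\phi_i(k)=w+\psi(k),\qquad 1\le i\le s+1.$$

Every $\phi_i$ has period $l$, changes by at most one per step, and is at least $|k|_\omega$. Also $\phi_0(k)=\omega-|k|$ for $|k|\le\omega$, and $\phi_0(k)\le w$ for $|k|_l>w$.

Let $S$ be the shift $(Sx)_i=x_{i+1}$ on vectors with components $0,\ldots,s+1$, where $x_{s+2}=0$. Let $T=I-\varepsilon S$. Consider two-sided sequences of such vectors that satisfy

$$x(k-l)=Tx(k).$$

A sequence is determined by its values on $\mathcal D=\{w+1-l,\ldots,w\}$. As its coordinates we take

$$b_i(k)=t^{\phi_i(k)}x_i(k),\qquad k\in\mathcal D,\quad 0\le i\le s+1. \tag{2}$$

Let $A_1$ be the matrix, in these coordinates, of the map that replaces $x(k)$ by $x(k-1)$. Then $(I-A_1^l)/\varepsilon$ acts on each $x(k)$ as $S$. In particular, the eigenvalues of $A_1$ are $l$th roots of unity.

With $\Delta(k)=\text{diag}(t^{\phi_i(k)})$, the matrix $A_1$ is block cyclic. Its blocks are $\Delta(k)\Delta(k-1)^{-1}$, except for one block $\Delta(w+1)T\Delta(w)^{-1}$. Since $\phi_0(w)\le\phi_1(w)$, we have $\|\Delta(w)S\Delta(w)^{-1}\|\le1$. Thus $\|A_1\|$ and $\|A_1^{-1}\|$ are at most $2t$.

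Let $A$ be the direct sum of $6s$ copies of $A_1$ and $M=6s(s+2)$ cyclic shifts of order $l$. Its condition number is at most $4t^2$, and $n=2Ml\le l^2$ for large $s$.

### 4.2. The random right-hand sides

For one right-hand side $b$, stack the $6s$ copies, so that $b_i(k)$ and $x_i(k)$ become vectors of length $6s$. Define

$$F_d=[x_0(d-\omega),\ldots,x_0(d-4s\omega)],\qquad K_d=t^w[x_1(d),\ldots,x_{s+1}(d)].$$

Let $H_d$ consist of $F_d$ followed by the first $s$ columns of $K_d$. Let $\mathbf F_d$ consist of the matrices $F_d$ for the two right-hand sides, side by side. Then $K_0$, $H_0$ and $\mathbf F_0$ are standard Gaussian matrices with $6s$ rows and with $s+1$, $5s$ and $8s$ columns.

The singular values of a standard Gaussian $m_1$ by $m_2$ matrix lie between $|\sqrt{m_1}-\sqrt{m_2}|-u$ and $\sqrt{m_1}+\sqrt{m_2}+u$, except with probability at most $2\exp(-u^2/2)$ [6, Theorem II.13]. Take $u=\sqrt s/10$. A union bound and the usual chi-square tail bounds show that, with probability tending to one, the following hold for both right-hand sides.

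- The smallest singular values of $K_0$, $H_0$ and $\mathbf F_0$ are at least $\sqrt s/10$.
- The matrices $[b_i(k)]_{i=0}^{s+1}$ for $k\in\mathcal D$, and $[b_i(e-m\omega)]_{m=0}^{4s}$ for $|e|\le w$ and each $i$, have norm at most $5\sqrt s$.
- $\|b\|^2\le1.1n$, and the weights (1) of the cyclic part are all at least $0.9M$.

Assume this from now on. All sequence arguments used below lie in $\mathcal D$ or $\mathcal D\pm l$. For such $k$, with representative $k'\in\mathcal D$, the vector $x_i(k)$ is a combination of the $x_{i+\mu}(k')$, $\mu\ge0$, with coefficients of modulus at most $\varepsilon^\mu$. Summing over $\mu$ gives

$$\|K_k\|\le10\sqrt s\,t^{-\psi(k)},\qquad \|x_0(k)\|\le10\sqrt s\,t^{-|k|_\omega}. \tag{3}$$

The arguments in $F_d$ are congruent modulo $\omega$ and distinct modulo $l$. So the same summation gives $\|F_d\|\le10\sqrt s\,t^{-|d|_\omega}$. For $|d|\le2w$ we obtain

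$$\|H_d\|,\ \|\mathbf F_d\|\le20\sqrt s\,t^{-|d|_\omega},\qquad \|x_0(d)\|\le10\sqrt s\,t^{|d|-\omega}. \tag{4}$$

The last bound follows from (2) if $d\le w$, and from (3) if $d>w$.

### 4.3. Convergence of block-GMRES

In this subsection $x_i(k)$ has two columns, one for each right-hand side. For any 2 by 2 matrices $C_j$,

$$R=(I-A^l)B-\varepsilon t^{-w}\sum_{j=w+1}^{l-w-1}A^jBC_j$$

is a residual block available after $l$ steps. On the copies of $A_1$, its coordinates are

$$\varepsilon t^{\phi_i(k)}\Big(x_{i+1}(k)-t^{-w}\sum_jx_i(k-j)C_j\Big). \tag{5}$$

We make these vanish for $i=0$ and $|k|\le w$. Write $j=m\omega+e$ with $1\le m\le4s$ and $|e|\le w$. Gather the rows of the $C_j$ with the same $e$ into an $8s$ by 2 matrix $C^{(e)}$. The conditions are

$$\sum_{|e|\le w}\mathbf F_{k-e}C^{(e)}=t^wx_1(k),\qquad |k|\le w.$$

The matrix $\mathbf F_0$ has a right inverse $\mathbf F_0^+$ of norm at most $10/\sqrt s$. Substitute $C^{(e)}=\mathbf F_0^+Y_e$. The diagonal blocks become identities. By (4), the other blocks in each row have total norm at most $400/(t-1)<1/2$. The right sides have norm at most $10\sqrt s$. So there is a solution with $\|C_j\|\le200$.

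For the remaining pairs $(i,k)$, either $i\ge1$ and $\phi_i(k)\le2w$, or $i=0$ and $\phi_0(k)\le w$. In both cases (3) shows that (5) has norm $O(\varepsilon l\sqrt s)$. On the cyclic part, $A^l=I$ and $R$ has norm $O(\varepsilon l\sqrt n)$. Altogether

$$\beta_l\le\|R\|_F=O(\varepsilon l\sqrt n)=O(s^{-6a-1}).$$

Since $n\le s^6$, this is below $n^{-a}$ for large $s$.

### 4.4. Stagnation of GMRES

Let $r=f(A)b$ be the GMRES residual at step $sl$, so that $\|r\|=O(\sqrt n)$. With $\mathcal J=\{-w,\ldots,l-w-1\}$, expand

$$f(z)=\sum_{j\in\mathcal J}\sum_{\mu=0}^sc_{j\mu}z^j\Big(\frac{1-z^l}{\varepsilon}\Big)^\mu .$$

Comparing constant terms gives

$$\sum_{\mu=0}^sc_{0\mu}\varepsilon^{-\mu}=1. \tag{6}$$

The sequence that corresponds to $r$ through (2) is

$$y_i(k)=\sum_{j,\mu}c_{j\mu}x_{i+\mu}(k-j). \tag{7}$$

First take $i=1$ and $k\in\mathcal J$. With $u_j=(c_{j0},\ldots,c_{js})^T$,

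$$\sum_jK_{k-j}u_j=t^wy_1(k),\qquad \|t^wy_1(k)\|\le2t^{-\psi(k)}\|r\|.$$

Apply Lemma 2 with $\sigma=\sqrt s/10$ and $\alpha_k=\gamma^{2\psi(k)}$. By (3) and subadditivity of $\psi$, the off-diagonal sum is at most

$$10\sqrt s\Big(\frac2{\gamma-1}+l\gamma^{-w}\Big)\le\frac{\sqrt s}{20}.$$

Hence

$$\|u_j\|=O\big(\sqrt n\,\gamma^{-2\psi(j)}\big). \tag{8}$$

Next take $i=0$ and $|k|\le w$. For $|e|\le w$ put

$$v_e=(t^wc_{\omega+e,0},\ldots,t^wc_{4s\omega+e,0},\ c_{e1},\ldots,c_{es})^T.$$

Then (7) becomes

$$\sum_{|e|\le w}H_{k-e}v_e=t^wy_0(k)-t^w\sum_{|e|\le w}c_{e0}x_0(k-e)-t^w\sum_{j=w+1}^{l-w-1}\sum_{\mu=1}^sc_{j\mu}x_\mu(k-j).$$

We bound the terms on the right.

- By (2), the first has norm at most $\gamma^{3|k|-3w}\|r\|$.
- By (4) and (8), the term with index $e$ is $O(\sqrt{ns}\,\gamma^{3|k|+|e|-3w})$.
- By (3) and (8), the term with index $j$ is $O(\sqrt{ns}\,\gamma^{-2w})$.

So the right side, multiplied by $\gamma^{-2|k|}$, is $O(l\sqrt{ns}\,\gamma^{-w})$.

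Apply Lemma 2 with $\alpha_k=\gamma^{-2|k|}$. Since $|e|-|k|\le|k-e|_\omega$, the bound (4) makes the off-diagonal sum at most $40\sqrt s/(\gamma-1)<\sqrt s/20$. We obtain $\|v_0\|=O(l^2\gamma^{-w})$. Now $\varepsilon^{-s}\le3^w$, so (6) yields

$$|1-c_{00}|=O\big(l^2(3/\gamma)^w\big)\to0.$$

Finally, $f(\zeta)=\sum_jc_{j0}\zeta^j$ when $\zeta^l=1$. By (1) and Parseval's identity, the cyclic part alone gives

$$\|r\|^2\ge0.9Ml\,c_{00}^2=0.45\,n\,c_{00}^2\ge\tfrac14\|b\|^2$$

for large $s$. This proves Theorem 3. □

## 5. Moderate tolerances

A Gaussian right-hand side has norm near $\sqrt n$. So a relative tolerance $\varepsilon$ corresponds to an absolute tolerance $\tau\approx\varepsilon\sqrt n$, which can be large.

*Point 3:* For large $\tau$, two block steps can replace on the order of $\tau^2$ GMRES steps. Unless the condition number is extreme, they cannot replace many more.

### 5.1. Two block steps

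**Theorem 4.** *For each $0<\delta<1$ and $L\ge1$ there is a constant $C$ with the following property. Whenever $C\le\tau\le\sqrt n/C$, there is a matrix of order $n$ and condition number at most $C\tau^2$ such that, for $p=2$ and with probability at least $1-\delta$,*

$$\beta_2\le\tau,\qquad \rho_N(b^{(\nu)})\ge L\tau\quad\text{for }\nu=1,2\text{ and all }N\le\tau^2/C.$$

**Proof.** Let $Z$ be the direct sum of three cyclic shifts of order $J$. For $h\ge1$ and $\Lambda\ge2$, put

$$W=\begin{pmatrix}0&h&0\\0&0&1\\0&0&0\end{pmatrix},\qquad A=I_{n_0}\oplus(I-W)\oplus(I-W)\oplus\Lambda Z,$$

with $n_0\ge n/2$. The estimates below hold together with probability at least $1-\delta$, and their constants depend only on $\delta$.

Let the 2 by 2 matrices $\Gamma_0,\Gamma_1,\Gamma_2$ collect the first, second and third rows of $B$ from the two blocks $I-W$. With $Y=\Gamma_1^{-1}\Gamma_2$, the matrix

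$$R=\big((I-A)^2B-(I-A)BY\big)(I-Y)^{-1}$$

is a residual block available after two steps. It vanishes on the identity block and in the two rows that contain $h$. Both $Y$ and $(I-Y)^{-1}$ are $O(1)$, and the remaining rows of $B$ have norm $O(\sqrt J)$. Thus $\beta_2\le C_1\Lambda^2\sqrt J$.

Now let $b$ be either right-hand side. Write a residual polynomial of degree less than $J$ as

$$f(z)=\sum_ja_jz^j=\sum_jc_j(1-z)^j,\qquad a_0=1,$$

and put $\rho=\|f(A)b\|$. The identity block gives $|c_0|=O(\rho/\sqrt n)$. The two rows that contain $h$ equal $c_0g_0+h(c_1g_1+c_2g_2)$, where $g_j$ is a column of $\Gamma_j$. So $|c_1|+|c_2|=O(\rho/h)$.

The weights in (1) satisfy $\mathbb E\,\xi_\zeta^{-1}\le1$. The Cauchy–Schwarz and Markov inequalities therefore give

$$|a_j|\Lambda^j\le\frac1J\sum_\zeta|f(\Lambda\zeta)|\le\frac\rho J\Big(\sum_\zeta\xi_\zeta^{-1}\Big)^{1/2}=O(\rho/\sqrt J).$$

Checking on monomials shows that $c_0+c_1+c_2=a_0+\sum_{j\ge3}\binom{j-1}2a_j$. Since $\sum_{j\ge3}\binom{j-1}2\Lambda^{-j}=(\Lambda-1)^{-3}$, we get

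$$1\le C_2\,\rho\Big(\frac1{\sqrt n}+\frac1h+\frac1{\Lambda^3\sqrt J}\Big).$$

We may assume $C_1,C_2\ge1$. Choose

$$\Lambda=C_2(2+2C_1)L,\qquad h=\Lambda\tau,\qquad J=\lfloor\tau^2/(C_1^2\Lambda^4)\rfloor .$$

For $C$ large enough, $n_0\ge n/2$, $\sqrt n\ge\Lambda\tau$, $J>\tau^2/C$ and $\Lambda^3\sqrt J\ge\Lambda\tau/(2C_1)$. Then $\beta_2\le\tau$ and $\rho\ge L\tau$. Both $\|A\|$ and $\|A^{-1}\|$ are at most $3h$. □

### 5.2. A limit on the gain

We first show that convergence of the block method makes some scalar polynomial in $A$ small apart from a term of low rank. This is a quantitative relative of the rank bounds for locally linearly dependent operators [1]; see [8] for a related estimate for nearly normal matrices.

The proof uses Crofton's formula, as in [7]. The formula says that the length of a curve on the unit sphere is $\pi$ times its mean number of intersections with a uniformly random hyperplane through the origin.

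**Lemma 5.** *Let $\tau>0$, and suppose $\beta_l\le\tau$ with probability at least $1/2$. Then there are a polynomial $q$ of degree at most $l$ with $q(0)=1$, and an orthogonal projector $P$ of rank at most $pl+1$, such that $\|(I-P)q(A)\|_F\le9l\tau$.*

**Proof.** Fix $b^{(2)},\ldots,b^{(p)}$, and let $\mathcal U$ be spanned by their images under $A,\ldots,A^l$. Let $\Pi$ project onto $\mathcal U^\perp$. For $g=b^{(1)}$, the first residual $r(g)$ is the component of $\Pi g$ orthogonal to $\Pi Ag,\ldots,\Pi A^lg$.

Choose a maximal subfamily of these $l$ vectors whose Gram determinant $d(g)$ is not identically zero. Where $d(g)\ne0$, Cramer's rule gives $r(g)=\Pi q_g(A)g$, with $q_g(0)=1$ and with coefficients smooth in $g$. Moreover, $d(g)r(g)$ is a polynomial in $g$ of degree at most $2l+1$. Let $P_g$ project onto $\mathcal U+\mathcal K_{l+1}(A,g)$.

Take an independent Gaussian vector $v$ and move along the curve $g\cos\theta+v\sin\theta$. The residual, and the terms obtained by differentiating the coefficients of $q_g$, lie in the range of $P_g$. So at $\theta=0$,

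$$(I-P_g)r'=(I-P_g)q_g(A)v. \tag{9}$$

If $r$ is identically zero, (9) proves the lemma.

Otherwise consider the curve $u=r/\|r\|$. Its intersections with a hyperplane are zeros of a trigonometric polynomial of degree at most $2l+1$. Its length is therefore at most $2\pi(2l+1)$. The distribution of $\|u'\|$ does not depend on $\theta$, so $\mathbb E\|u'\|\le2l+1$.

We have $\|u'\|\ge\|(I-P_g)r'\|/\|r\|$, and $\mathbb E\|Xv\|\ge\sqrt{2/\pi}\,\|X\|_F$ for any fixed $X$. Hence

$$\mathbb E\,\frac{\|(I-P_g)q_g(A)\|_F}{\|r(g)\|}\le\sqrt{\pi/2}\,(2l+1)<4l.$$

Average over the other right-hand sides. If the numerator always exceeded $9l\tau$, the left side would be at least $9l/2$. □

The next proof cancels the poles of a resolvent with a perturbation determinant, in the spirit of [13]. Other GMRES bounds for low-rank plus small-norm perturbations are in [2].

**Theorem 6.** *Let $A$ have condition number $\kappa$, let $\tau>0$, and suppose $\beta_l\le\tau$ with probability at least $1/2$. Then for every real $b$ and every $j\ge1$,*

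$$\rho_{(l+1)j}(b)\le2^{D-j}\|b\|,\qquad D=Cl^2(\tau^2+p\log2\kappa)\log(2\kappa l),$$

*where $C$ is an absolute constant.*

**Proof.** Scale so that $\|A\|=1$, and put $\vartheta=1/(2\kappa)$. Then $\|(A-zI)^{-1}\|\le1/\vartheta$ for $|z|\le\vartheta$. For $F(z)=c\prod_i(z-z_i)$, define

$$\mathcal M(F)=|c|\prod_i\max(|z_i|,\vartheta).$$

This quantity is multiplicative. It is at least $|F(0)|$ and at least $\vartheta|F'(0)|/\deg F$. Dividing out the roots with $|z_i|<\vartheta$ and normalizing at zero shows that

$$\rho_{\deg F}(b)\le\|F(A)\|\,\|b\|/\mathcal M(F). \tag{10}$$

Take $q$ and $P$ from Lemma 5. Delete from $q$ each factor $1-z/z_i$ with $|z_i|<\vartheta$. This multiplies $q(A)$ on the right by a contraction. Then multiply $q$ by $1+z$ or $1-z$, so that $|q'(0)|\ge1$. For the new polynomial, $Q=q(A)$ satisfies $\|Q\|\le2(3\kappa)^l$ and $\|(I-P)Q\|_F\le18l\tau$.

Let $\sigma_i$ be the singular values of $Q$. Treat the largest $pl+1$ separately, and use $\log^+x\le x^2/2$ for the others. This gives

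$$\Sigma:=\sum_i\log^+(8\sigma_i)=O\big(l^2(\tau^2+p\log2\kappa)\big).$$

Write $Q=E+G$, where $E$ is obtained by replacing each $\sigma_i$ with $\min(\sigma_i,1/8)$. For $|\lambda|\ge1/4$, put

$$X(\lambda)=I-(\lambda I-E)^{-1}G,\qquad d(\lambda)=\det X(\lambda).$$

The singular values of $X(\lambda)$ are at most $\max(1,8\sigma_i)$. Thus $|d(\lambda)|\le e^\Sigma$, and

$$d(\lambda)(\lambda I-Q)^{-1}=\text{adj}\,X(\lambda)\,(\lambda I-E)^{-1}$$

is analytic with norm at most $8e^\Sigma$ on $|\lambda|\ge1/4$.

Let $\chi$ be the polynomial part of $\lambda^jd(\lambda)$ at infinity. It is real and monic of degree $j$. The coefficient of $\lambda^{-1}$ in $\lambda^jd(\lambda)(\lambda I-Q)^{-1}$ is $\chi(Q)$. Integrating over $|\lambda|=1/4$ gives

$$\|\chi(Q)\|\le2\cdot4^{-j}e^\Sigma .$$

By Parseval's identity, the root mean square of $\chi$ on this circle is at most $4^{-j}e^\Sigma$. By Jensen's formula, its roots satisfy $\prod_i\max(1,4|\lambda_i|)\le e^\Sigma$. So at most $\Sigma/\log2$ roots have modulus above $1/2$.

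For those roots, $\mathcal M(q-\lambda_i)\ge\vartheta/(l+1)$. For the others, $\mathcal M(q-\lambda_i)\ge|1-\lambda_i|\ge1/2$. Applying (10) to $F=\chi\circ q$ gives

$$\rho_{(l+1)j}(b)\le2^{1-j}e^\Sigma\big(2\kappa(l+1)\big)^{\Sigma/\log2}\|b\|.\qquad\square$$

**Example 2.** Let $p=l=2$, let $\tau=\varepsilon\sqrt n$ with $\varepsilon$ small and fixed, and let $\kappa$ be polynomially bounded in $n$. If block-GMRES reaches the tolerance with probability at least $1/2$, then by Theorem 6 GMRES reaches it in $O(\varepsilon^2n\log n)$ steps for large $n$. Theorem 4 shows that a constant times $\varepsilon^2n$ steps can be necessary.

## 6. Conclusion

For nonnormal matrices, combining the Krylov subspaces of two unrelated right-hand sides can save an unbounded factor in matrix–vector products. This can happen with a bounded condition number. It can also happen when there is no small eigenvalue and exact deflation does not help. So block methods have a source of acceleration other than the eigenvalue deflation studied in [12].

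The examples are specially constructed and some have large constants. We do not claim that the effect is common in applications. Theorem 4 is optimal up to a logarithm in the sense of Example 2, but we have not shown that Theorems 1 and 3 are optimal. For bounded condition number and polynomially small tolerance, our bounds place the exponent of $l$ between $3/2$ and $3$. It would also be interesting to know whether, for two right-hand sides and a sufficiently small tolerance, GMRES can stagnate for longer than $l^2-1$ steps.
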